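\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ovx}{\overline{x}}
\newcommand{\ovy}{\overline{y}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}

\begin{document}
\title{Max-min fair rate control with memory: delay compensation for RCP
and the exact gain limit for linear links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which link algorithms reach the max-min fair allocation on every
network, in a fluid model with fixed flows and constant, heterogeneous
delays. We first show that the small buffer Rate Control Protocol (RCP) does
so, from any positive initial rates and for all gains, once each link corrects
its measured load for its own recent changes of rate. An upper bound on the
round trip times suffices. We then give a single link test for linear
time-invariant controllers of any order with integral action. Networks of
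links that pass the test converge globally. A link that fails it, is stable in
isolation and has some positive delay sustains oscillations in a network whose
other links all pass. Finally, we find all the controllers that pass. Their
integral gains are exactly those whose product with the sum of the round trip
times of the link's flows is less than one. With exact round trip times, the
linearisation of the compensated RCP attains every such gain.
\end{abstract}

\noindent {\bf keywords} rcp, max-min fairness, delay compensation, global
stability, performance limits.

\section{Introduction}
Under the Rate Control Protocol (RCP) \cite{rcp}, each link advertises one
rate, which it adjusts according to its load, and each source sends at the
smallest rate advertised along its route. Like XCP \cite{xcp}, MaxNet
\cite{maxnet} and the explicit rate schemes for ATM networks, it aims at
max-min fairness without keeping state for individual flows. The difficulty in
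analysing such protocols is that feedback is delayed while control of a flow
passes from one link to another.

Earlier control theoretic work has mostly set aside one of these two effects.
There are local \cite{bala} and global \cite{var} results for a single
bottleneck, results for delayed networks in which the bottlenecks stay fixed
\cite{maxnet,zkl}, and global results for networks without delays
\cite{lestas}. The closest work is that of Voice and Raina \cite{vr}. They
proved global stability of RCP with small buffers and no delays. With delays,
and one bottleneck per route, they proved local stability when the gain of each
link, multiplied by the sum of the round trip times of the flows it controls,
is less than one. Global convergence with delays is known for algorithms of a
different kind, which make a link wait between updates \cite{mosely}, use
vanishing step sizes \cite{ak}, or record the allocation of each flow, in the
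links \cite{charny} or in control packets \cite{sperc}.

Several of our ideas have a history. Induction over the levels of the max-min
allocation is used in \cite{charny,vr}. Dividing the load by an earlier
advertised rate, to estimate the number of flows, goes back at least to
\cite{fulton,su}, and Smith predictors were applied to congestion control in
\cite{mascolo}. Our converse is analogous to the converse passivity theorem
\cite{colgate,khong}. The equation that defines our test is akin to the
explicit Bellman equation for positive systems \cite{rantzer}.

Our contribution has three parts. First, we change the load measurement in RCP
and prove that the resulting protocol converges globally, for every topology,
all constant delays and all gains. Each link needs only bounds on the round
trip times. Second, we decide which linear time-invariant controllers with
integral action can be interconnected freely. They may have any order, and may
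treat different routes differently. The answer is one inequality, computed from
a single link. If every link satisfies it, the network converges. If a link that
is stable in isolation and has some positive delay violates it, we build an
oscillating network around that link from links which satisfy it. Third, we
solve the inequality. The bound of \cite{vr}, with the sum taken over all the
flows of a link, turns out to be the exact limit on the integral gain for this
whole class. A pure integrator can fall short of the limit by an arbitrarily
large factor, whereas the linearised compensated protocol approaches it. The
convergence theorems allow any number of bottlenecks on a route.

Section 2 treats the compensated RCP. Section 3 gives the test for linear
controllers, its sufficiency and the limit on the gain. Section 4 proves the
converse, and Section 5 concludes.

\section{Compensated RCP over arbitrary topology networks}

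We begin with the network model, and with an induction that serves for both of
our convergence theorems.

\subsection{Model description}

There is a finite set $J$ of links and a finite set $S$ of routes. Route $r$
is a non-empty set of links and carries $n_r>0$ identical flows, where $n_r$
need not be an integer. Link $l$ carries $N_l=\sum_{r\ni l}n_r>0$ flows. The
delays from the source of $r$ to $l$ and back are $\tau_{rl},\tau_{lr}\ge0$,
and their sum is the round trip time $\tau_r$. If link $l$ advertises the rate
$R_l(t)$ then, as in \cite{vr}, the flow rates and loads are
\begin{equation}
x_r(t)=\min_{l\in r}R_l(t-\tau_{lr}),\qquad
y_l(t)=\sum_{r\ni l}n_rx_r(t-\tau_{rl}). \label{net}
\end{equation}
In particular,
\begin{equation}
x_r(t-\tau_{rl})\le R_l(t-\tau_r). \label{key}
\end{equation}
We write $a^\pm=\max(\pm a,0)$, and drop the index $l$ when one link is under
discussion.

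Each link has a target load $\ovy_l$. Given an allocation, a
\emph{bottleneck} of $r$ is a link of $r$ whose load equals its target and on
which no route has a larger rate. The max-min fair allocation $\ovx$ is the
unique allocation that exceeds no target and gives every route a bottleneck
\cite{bg}.

\medskip\noindent{\bf Induction over levels.} Let $\rho$ be one of the values
$\ovx_r$, let $U=\{r:\ovx_r\ge\rho\}$, and let $J_U$ be the set of links used
by $U$. For $l\in J_U$ put
\[
N_l^U=\sum_{r\ni l,\,r\in U}n_r,\qquad
b_l=\sum_{r\ni l,\,r\notin U}n_r\ovx_r,\qquad
\Delta_l=\ovy_l-b_l-N_l^U\rho\ge0 .
\]
Call $l$ \emph{tight} if $\Delta_l=0$. Every route with $\ovx_r=\rho$ uses a
tight link. Say that $r$ \emph{settles} if $x_r-\ovx_r$ tends to zero and is
integrable on $[0,\infty)$. To prove that all routes settle, we may assume that
those outside $U$ do, and deduce it for those with $\ovx_r=\rho$.

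Under this assumption the function
\[
E(t)=\sum_l\ \sum_{r\ni l,\,r\notin U}n_r\,|x_r(t-\tau_{rl})-\ovx_r|
\]
is bounded and integrable on $[0,\infty)$. Given $\sigma>0$, let $F=1$ for
$t\le0$ and $\dot F=-\sigma F+E$ for $t>0$. Then $F$ is positive, is integrable
on $[0,\infty)$, tends to zero, and satisfies $F(t-s)\le e^{\sigma s}F(t)$ for
$s\ge0$.

\subsection{Global stability with propagation delays}

The small buffer model of RCP in \cite{vr} is $\dot R_l=R_lf_l(y_l)$, with
\[
f_l(y)=\frac{\alpha_l}{d_lC_l}(C_l-y)-\frac{\beta_l\,p_l(y)}{d_l^2C_l}.
\]
Here $C_l$ is the capacity, $d_l>0$ is an average round trip time and $p_l$ is
the mean queue length. We assume only that
\begin{equation}
f_l\in C^1[0,\infty),\qquad f_l'<0,\qquad f_l(\ovy_l)=0\ \text{ for some }\ovy_l>0.
\label{f}
\end{equation}
This holds for all $\alpha_l>0$ and $\beta_l\ge0$ if $p_l\in C^1[0,\infty)$ is
non-decreasing and $p_l(0)=0$.

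The traffic now arriving at a link was sent in response to an earlier
advertised rate. We let the link rescale it by the change in that rate. Suppose
link $l$ knows a compact interval $I_{lr}\subset[0,\infty)$ containing
$\tau_r$. The \emph{compensated RCP} is
\begin{equation}
\dot R_l=R_lf_l(\tilde y_l),\qquad
\tilde y_l(t)=\sum_{r\ni l}n_rx_r(t-\tau_{rl})\,
\frac{R_l(t)}{\max_{s\in I_{lr}}R_l(t-s)} . \label{crcp}
\end{equation}
With $I_{lr}=\{\tau_r\}$, the link weights each packet using the round trip
time in its header. With one interval for all routes, it just rescales the
aggregate load. In both cases it stores only its own recent rates. With no
delays and $I_{lr}=\{0\}$, (\ref{crcp}) is RCP itself.

\begin{theorem}\label{th:rcp}
Consider any network governed by (\ref{net}) and (\ref{crcp}), where each $f_l$
satisfies (\ref{f}) and $\tau_r\in I_{lr}$. For any continuous, positive initial
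history the solution exists for all time, $x(t)\to\ovx$, and
$\int_0^\infty|x_r-\ovx_r|\,dt<\infty$ for every $r$.
\end{theorem}

\begin{proof}
Let $\tau^*>0$ be at least twice every point of every $I_{lr}$. We have
$\dot R_l\le f_l(0)R_l$. By (\ref{key}), $\tilde y_l\le N_lR_l$, so
$R_l(t)\ge\min(R_l(0),\ovy_l/N_l)$. Hence the solution exists for all time. Fix
a level $\rho$ and assume that the routes outside $U$ settle.

We first bound from below the rate of a link in $J_U$. Put $v=\rho/R$, which is
bounded, and $v^*(t)=\max_{[t-\tau^*,t]}v$. In the sum defining $\tilde y$, use
(\ref{key}) for $r\in U$, and bound the fraction by $v^*/v$ for $r\notin U$. This
gives
\[
\tilde y\le \ovy\,h/v,\qquad\text{where}\quad
h=\big((b+E)v^*+N^U\rho\big)/\ovy .
\]
The function $h$ is bounded. So, by the mean value theorem, there are constants
$0<\lambda_0\le\lambda_1$ such that, whenever $v\ge1$,
\[
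\dot v\le -vf(\ovy h/v)=\lambda(t)(h-v)
\quad\text{with }\lambda(t)\in[\lambda_0,\lambda_1].
\]
Let $\theta=b/\ovy<1$ and $A=\sup v/\ovy$. Choose $\sigma>0$ with
$\sigma<\lambda_0(1-\theta e^{\sigma\tau^*})$, and choose $B\ge\lambda_1A$ so
that $v<1+B$ on the initial interval. At a first time when $v=1+BF$ we would
have $h\le1+\theta e^{\sigma\tau^*}BF+AE$, and hence
\[
\dot v\le-\lambda_0(1-\theta e^{\sigma\tau^*})BF+\lambda_1AE<B\dot F .
\]
This is impossible, so $v<1+BF$ always. Thus $(\rho-R_l)^+$ is integrable for
$l\in J_U$, and $(\rho-x_r)^+$ is integrable for $r\in U$.

Now take a tight link. Its load satisfies
\begin{equation}
\Big|\,y(t)-\ovy-\sum_{r\ni l,\,r\in U}n_r\big(x_r(t-\tau_{rl})-\rho\big)\Big|
\le E(t), \label{tight}
\end{equation}
so $(\ovy-y)^+$ is integrable. With $Y=\min(y,2\ovy)$, it follows that $f(Y)^+$
is integrable. Put
\[
\zeta(t)=\log R(t)-\int_0^{t^+}f(Y)^+ds,\qquad Z(t)=\max_{[t-\tau^*,t]}\zeta .
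\]
Every fraction in (\ref{crcp}) is at least $e^{\zeta-Z}$, so
$\tilde y\ge Ye^{\zeta-Z}$. Taking $L=2\ovy\max_{[0,2\ovy]}|f'|$, we obtain
\[
\dot\zeta\le L(Z-\zeta)-f(Y)^- .
\]
By Gronwall's inequality $\zeta$ cannot exceed $Z(t)$ after time $t$, so $Z$ is
non-increasing. Integrating from $t$, with $Z$ replaced by $Z(t)$, then gives
\[
Z(t+2\tau^*)\le Z(t)-e^{-2L\tau^*}\int_t^{t+\tau^*}f(Y)^-ds .
\]
Since $\zeta$ is bounded below, $f(Y)^-$ is integrable. Since $\zeta$ is bounded
above, so are $R$ and $y$, and therefore $(y-\ovy)^+$ is integrable.

By (\ref{tight}), $x_r-\rho$ is now integrable for every $r\in U$ that uses a
tight link. Finally, $\log x_r$ grows at rate at most $\max_lf_l(0)$. A
deviation of $x_r$ from $\rho$ of given size is therefore preceded or followed by
an interval of fixed length on which the deviation is at least half as large.
Hence $x_r\to\rho$, which completes the induction.
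\end{proof}

Note that on a single link, with exact round trip times, (\ref{crcp}) reduces to
$\dot R=Rf(NR)$, in which the delays do not appear.

\section{Linear link controllers}

We now ask which other controllers share this independence of the topology, and
whether any of them can have a higher gain.

\subsection{Model description}

Kernels vanish for $t<0$. We write $*$ for convolution on the real line and
$\hat k$ for the Laplace transform of $k$. A measurable kernel \emph{decays} if
$|k(t)|\le Ae^{-\sigma t}$ for some $A,\sigma>0$. A \emph{linear link} obeys
\begin{equation}
R_l=R_l^0+\sum_{r\ni l}n_r\,k_{lr}*e_{lr},\qquad
e_{lr}(t)=\frac{\ovy_l}{N_l}-x_r(t-\tau_{rl})\quad(t\ge0). \label{lin}
\end{equation}
The initial condition consists of the constant $R_l^0$ and the errors $e_{lr}$
for $t<0$, which are arbitrary bounded measurable functions of bounded support.
Equations (\ref{net}) and (\ref{lin}) form a Lipschitz Volterra system, and so
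have a unique continuous solution on the real line.

We assume \emph{integral action}: each $k_{lr}$ is the sum of a decaying kernel
and a polynomial $\pi_l$, which has positive leading coefficient and is the same
for all $r$. The \emph{integral gain} is
$\kappa_l=\lim_{t\to\infty}\pi_l(t)\in(0,\infty]$.

If the kernels of a link are all equal, it responds only to the aggregate
$\ovy-y$. The \emph{pure integrator} $k\equiv\kappa$ is the linearisation of
RCP about a rate $\overline R$, with $\kappa=-\overline Rf'(\ovy)$. Filtered
proportional and derivative terms change the decaying part. Integrating the
deviation of a non-empty queue from a set point gives $\pi$ of degree one, so
that $\kappa=\infty$.

As usual in a linear model, the rates are not constrained in sign. The system is
unchanged if all rates are multiplied by a positive constant, or shifted by a
common constant, with the corresponding change in the targets.

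\medskip\noindent{\bf The test.} For a single link, let the kernels $m_r$ be the
unique locally bounded solution of
\begin{equation}
m_r=k_r-k_r*P,\qquad P(t)=\sum_rn_r\,m_r^+(t-\tau_r). \label{test}
\end{equation}
We call the link \emph{safe} if
\begin{equation}
\int_0^\infty P(t)\,dt\le1. \label{safe}
\end{equation}
When the kernels are equal, $m$ is the impulse response of the link with sources
that follow only the positive part of its rate, and $P$ is the resulting load.

\begin{theorem}\label{th:param}
If a link is safe, then $\kappa<\infty$, the $m_r$ decay, they have a common
integral $\mu>0$, and $\sum_rn_r\int m_r^+=1$. Conversely, every family $(m_r)$
with these three properties comes from exactly one safe controller. The
correspondence is
\begin{equation}
\hat k_r=\frac{\hat m_r}{1-\hat P},\qquad
\kappa=\frac{\mu}{\int_0^\infty tP(t)\,dt}. \label{param}
\end{equation}
\end{theorem}

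\begin{proof}
Let the link be safe, and put $Q(t)=1-\int_0^tP\in[0,1]$ for $t\ge0$. Integrating
(\ref{test}) gives
\[
(k_r*Q)(t)=\int_0^tm_r\le1/n_r .
\]
Since $k_r^-$ is integrable, $k_r^+*Q$ is bounded, and Fatou's lemma gives
$\kappa\int Q<\infty$. Thus $\kappa$ is finite, $k_r^0=k_r-\kappa$ decays,
$\int P=1$, and $\int m_r=\kappa\int Q=\kappa\int tP$. Subtracting the last
display from this, we obtain
\[
\kappa\int_t^\infty Q-(k_r^0*Q)(t)=\int_t^\infty m_r\le Q(t)/n_r .
\]
Multiply by $\omega(t)=\min(e^{\sigma t},\Lambda)$, where $\Lambda>1$, and
integrate. As $\int_0^t\omega\ge(\omega(t)-1)/\sigma$ and
$\omega(t+s)\le e^{\sigma s}\omega(t)$,
\[
\frac\kappa\sigma\int Q\,(\omega-1)\le
\Big(\frac1{n_r}+\int|k_r^0|e^{\sigma t}dt\Big)\int Q\,\omega .
\]
For small $\sigma$ this gives $\int Q\omega\le2\int Q$, whatever $\Lambda$. Hence
$Qe^{\sigma t}$ and $Pe^{\sigma t}$ are integrable. Being monotone, $Q$ decays,
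and so does $m_r=\kappa Q+k_r^0-k_r^0*P$.

For the converse, define $P$ and $Q$ from the given $m_r$. We use the
Paley--Wiener theorem \cite{gls}: if $ge^{\sigma t}$ is integrable and $1+\hat g$
has no zero in $\operatorname{Re}s\ge-\sigma$, then $1/(1+\hat g)=1+\hat h$ with
$he^{\sigma t}$ integrable. Apply it to
\[
(1+1/s)(1-\hat P)=1-\hat P+\hat Q .
\]
This function equals $\int Q>0$ at $s=0$. It has no other zero in
$\operatorname{Re}s\ge0$, because $P$ is a probability density, and it tends to
$1$ at infinity in a slightly larger half-plane. So the theorem applies for small
$\sigma$. The kernel in (\ref{param}) is then $k_r(t)=j_r(t)+\int_0^tj_r$, where
$j_r=m_r+h*m_r$ decays and has integral $\mu/\int Q$. These kernels have integral
action, and they are the only ones satisfying (\ref{test}).
\end{proof}

\subsection{Global stability}

\begin{theorem}\label{th:safe}
Consider any network governed by (\ref{net}) and (\ref{lin}) in which every link
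is safe. For every initial condition, $x(t)\to\ovx$ and
$\int_0^\infty|x_r-\ovx_r|\,dt<\infty$ for every $r$.
\end{theorem}

\begin{proof}
Fix a level $\rho$ and assume that the routes outside $U$ settle. For $l\in J_U$
put $u_l=R_l-\rho$, and for $r\in U$ put $\xi_{lr}(t)=x_r(t-\tau_{rl})-\rho$.
Since $\int P=1$, equations (\ref{lin}) and (\ref{test}) give
\begin{equation}
u=P*u+\sum_rn_r\,m_r*e_r . \label{normal}
\end{equation}
For $t\ge0$, the error $e_r$ equals $\ovy/N-\rho-\xi_r$ if $r\in U$, and is
within $E/n_r$ of $\ovy/N-\ovx_r$ otherwise. For $t<0$ it differs from these
expressions by a bounded amount. The constants in them, weighted by $n_r$, sum to
$\Delta$. Moreover $\xi_r(t)\le u(t-\tau_r)$ by (\ref{key}). So if $\sigma$ is
below the decay rates of the $m_r$, there is a constant $A$ such that, for $t\ge0$,
\begin{equation}
u(t)\ge\sum_{r\notin U}n_r(m_r^+*u)(t-\tau_r)
+\sum_{r\in U}n_r(m_r^-*\xi_r)(t)+\mu\Delta-AF(t). \label{floor}
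\end{equation}
The kernels on the right are non-negative, with total mass $1-N^U\mu<1$.

Let $\tau^*=2\max_r\tau_r$. If $u_l\ge-BF$ on $(-\infty,t]$ for all $l\in J_U$,
then $\xi_{lr}\ge-Be^{\sigma\tau^*}F$ there. For small $\sigma$, (\ref{floor})
then gives $u_l\ge\mu_l\Delta_l-(\theta B+A)F$ on $[0,t]$, with a constant
$\theta<1$. Choose $B_0\ge A/(1-\theta)$ with $u_l\ge-B_0$ for $t\le0$. The least
admissible $B\ge B_0$ must be $B_0$, since $\theta B+A<B$ for larger $B$. Hence
\begin{equation}
u_l(t)\ge\mu_l\Delta_l-B_0F(t)\qquad(t\ge0,\ l\in J_U). \label{lower}
\end{equation}
In particular each $\xi_{lr}^-$ is integrable on $[0,\infty)$.

Now take a tight link. As $\Delta=0$ and $k_r-\kappa$ decays, (\ref{lin}) shows
that if the inputs $\xi_r$, $r\in U$, are integrable on $[0,\infty)$, then
\begin{equation}
u(t)\to K-\kappa\sum_{r\in U}n_r\int_0^\infty\xi_r , \label{limit}
\end{equation}
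where $K$ does not depend on these inputs. To prove that they are integrable, fix
$t_0>0$ and run a copy of this one link, with output $u'$. Give it the same
inputs, except that for $t>t_0$ and $r\in U$ it receives
$\xi'_r(t)=\min(0,u'(t-\tau_r))$. Inequality (\ref{floor}) holds for the copy, and
the argument above gives $u'\ge-B_0F$ and $\xi_r'\ge-B_0e^{\sigma\tau^*}F$. So
(\ref{limit}) applies to the copy, with a non-negative limit. Therefore
\[
\sum_{r\in U}n_r\int_0^{t_0}\xi_r\le
K/\kappa+N^UB_0e^{\sigma\tau^*}\int_0^\infty F .
\]
Since $t_0$ is arbitrary, each $\xi_r$ is integrable, and $u$ converges by
(\ref{limit}).

Finally let $\ovx_r=\rho$. This route uses a tight link, so $x_r-\rho$ is
integrable. By (\ref{lower}), the $u_l$ of its tight links have non-negative
limits, and those of its other links have positive lower limits. Integrability
forces one of the limits to be zero, and so $x_r\to\rho$.
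\end{proof}

\subsection{The largest integral gain}

The integral gain measures the cost of adapting. A link that responds to the
aggregate load, and lowers its rate by one unit between two steady states,
receives a net excess of traffic equal to $1/\kappa$.

\begin{theorem}\label{th:gain}
For given $n_r$ and $\tau_r$, a safe controller with integral gain $\kappa>0$
exists if and only if $\kappa$ is finite and
\begin{equation}
\kappa\sum_rn_r\tau_r<1. \label{gain}
\end{equation}
Every such gain is attained by a linearisation of (\ref{crcp}), with
$I_{lr}=\{\tau_r\}$, about the point where $R$ and all the $x_r$ equal $\ovy/N$.
\end{theorem}

\begin{proof}
For a safe controller,
\[
\int tP=\sum_rn_r\int(t+\tau_r)\,m_r^+(t)\,dt>\mu\sum_rn_r\tau_r ,
\]
so (\ref{gain}) follows from (\ref{param}). Conversely, with $a=-\ovy f'(\ovy)$,
the linearisation of (\ref{crcp}) is
\[
\dot R(t)=\frac aN\sum_rn_r\big(e_r(t)-R(t)+R(t-\tau_r)\big).
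\]
Its kernels are given by (\ref{param}) with $m_r(t)=(a/N)e^{-at}$. It is therefore
safe, and $1/\kappa=N/a+\sum_rn_r\tau_r$, where $a>0$ is arbitrary.
\end{proof}

Note that (\ref{gain}) is the local stability condition of \cite{vr} for a link
that is the bottleneck of all its flows. Note also that no controller whose
polynomial part is non-constant is safe, however small its coefficients.

For a pure integrator we have $m=\kappa(1-\int_0^tP)$, so the link is safe exactly
when $m\ge0$. Equivalently, the fundamental solution of
$\dot m(t)=-\kappa\sum_rn_rm(t-\tau_r)$ is non-negative. By the classical
non-oscillation criterion \cite{gl}, this holds if and only if
\begin{equation}
\kappa\sum_rn_re^{\lambda\tau_r}\le\lambda\quad\text{for some }\lambda>0.
\label{int}
\end{equation}
With equal delays this loses a factor $e$ against (\ref{gain}), and with unequal
delays the loss is unbounded. For $n\ge3$ flows of round trip time $1$ and one of
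round trip time $n$, (\ref{int}) requires $\kappa\le n^{-2}\log n$, while
(\ref{gain}) allows any $\kappa<1/(2n)$.

\section{Loss of stability}

In this section we show that the test cannot be weakened. Define the closed loop
kernels of a link by
\[
\hat q_r(s)=\frac{\hat k_r(s)}{1+\sum_jn_j\hat k_j(s)e^{-s\tau_j}},
\]
and call the link \emph{stable in isolation} if they decay. Letting $s\to0$ then
shows that $\int q_r=1/N$. Throughout, link $0$ is stable in isolation, is not
safe, and has $\tau=\max_r\tau_r>0$. We refer to its routes as \emph{classes}.

\subsection{A single link with capped flows}

Give link $0$ the target $0$, write $u$ for its rate, and start it from rest.
Suppose the remainder of the network caps class $r$ at $c_r^*(t)$, so that
$e_r(t)=-\min(u(t-\tau_r),c_r^*(t))$. In closed loop form,
\begin{equation}
u=\sum_rn_r\,q_r*\big(u(\cdot-\tau_r)-c_r^*\big)^+ . \label{capped}
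\end{equation}
The link stays at rest while the caps are non-negative.

\begin{proposition}\label{pr:dip}
There are continuous caps $c_r^*\ge-1$, non-negative for $t\le0$, under which $u$
falls below $-1$.
\end{proposition}

\begin{proof}
Put $V(t)=\sum_rn_rm_r^-(t-\tau_r)$. Writing $m_r^+=m_r+m_r^-$ in (\ref{test})
gives $m_r=q_r-q_r*V$. If $V$ were integrable, we would have
$\sum_rn_r\int m_r=1-\int V$, and so $\int P=1$. The link is not safe, so there is
a $T$ with $\sum_rn_r\int_0^Tm_r^->1$.

On $[0,T]$, apply the errors $e_r(t)=-u(t-\tau_r)$ when $m_r(T-t)>0$, and
$e_r(t)=1$ otherwise. Identity (\ref{normal}) holds for any linear link started
from rest. At time $T$ its terms in $m_r^+$ cancel, leaving
\[
u(T)=-\sum_rn_r\int_0^Tm_r^-<-1 .
\]
Now use caps instead. Gronwall's inequality bounds $|u|$ on $[0,T]$, uniformly over
all caps that are at least $-1$. Let $c_r^*(t)$ be a constant above that bound when
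$m_r(T-t)>0$, and let it be $-1$ otherwise. If the response stayed at or above
$-1$, it would coincide with the one just computed, a contradiction. Again by
Gronwall's inequality, the response depends continuously on the caps in $L^1[0,T]$.
We may therefore replace them by continuous caps that are non-negative at $0$.
\end{proof}

We next arrange for each dip in $u$ to cause another. A dip charges a timer $w$.
The caps stay high while the link recovers, and as the timer runs down they repeat
the pattern of Proposition \ref{pr:dip}.

\begin{proposition}\label{pr:loop}
There are constants $\rho<-1$ and $D,H,w_*,\delta>0$, and continuous functions
$\phi_r:\mathbb R\to[-1,\infty)$ equal to $H$ outside a compact subset of
$(0,w_*]$, with the following property. Let $u,w,c_r$ be continuous on
$[-\tau,t^\dagger)$, with $w_*<w<3w_*$ on $[-\tau,0]$ and $w$ locally absolutely
continuous afterwards. Put $g_r(t)=(u-c_r)^+(t-\tau_r)$ for $t\ge0$, and $g_r=0$
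before. Suppose that
\begin{equation}
\begin{gathered}
\Big|u-\sum_rn_r\,q_r*g_r\Big|\le\delta,\qquad |c_r-\phi_r(w)|\le\delta,\\
\big|\dot w(t)+w(t)-(\rho-u(t-\tau))^+\big|\le\delta\quad
\text{for almost all }t\ge0 .
\end{gathered}\label{loop}
\end{equation}
Then $|u|\le D$ and $|w|\le D+1$. If $t^\dagger=\infty$, none of the functions
$\min(u,c_r)$ converges.
\end{proposition}

\begin{proof}
Delay the caps of Proposition \ref{pr:dip} by $\tau+1$, and call the response
$u^*$. Choose $t_1$ with $u^*(t_1)<-1$ and $u^*\ge-1$ up to time $t_1-\tau$. Choose
$\rho\in(u^*(t_1),-1)$, and put $t_2=t_1+2\tau$ and
\begin{gather*}
w_0=\int_0^{t_1}e^{t-t_1}(\rho-u^*(t))^+dt>0,\qquad
G=3\exp\Big(t_2\sum_rn_r\sup|q_r|\Big),\\
D=1+w_0+G\sum_rn_r\int|q_r|,\qquad H=D+2 .
\end{gather*}
Without changing $u^*$ up to time $t_1$, we may take $c_r^*=H$ for $t\le\tau$ and
for $t\ge t_1+1$.

By Gronwall's inequality there is an $\eta\in(0,1/2)$ with this property. If, on
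$[-\tau,t']$ with $t'\le t_1$, equation (\ref{capped}) is perturbed by at most
$2\eta$ and its caps by at most $\eta$, the convolutions starting at time $0$, then
on that interval
\begin{equation}
|u-u^*|<\min(w_0/2,\,-1-\rho). \label{close}
\end{equation}
Choose $L\ge\tau$ with $G\sum_rn_r\int_{L-\tau}^\infty|q_r|\le\eta$. Put
$w_*=w_0e^{-L-\tau}/4$ and
\[
\phi_r(w)=c_r^*\big(\tau_r+\log(w_*/w)\big)\quad(w>0),\qquad
\phi_r(w)=H\quad(w\le0).
\]
Finally take $\delta<\min(\eta/2,w_*)$ so small that changing $w$ by at most
$\delta$ changes each $\phi_r(w)$ by at most $\eta/2$.

Call $t$ a \emph{start} if $w(t)=w_*$, $w\ge w_*$ on $[t-\tau,t]$, and every $g_r$
vanishes on $[t-L,t]$ and is at most $G$ before that.

Suppose that at some time $t'$ we have $w>w_*$ on $[t'-\tau,t']$, and that
$g_r\le G$ before $t'$. While $g_r\le G$ we have $|u|\le D$, and while $w\ge w_*$ we
have $c_r>D+1$. By continuity, $g_r=0$ from $t'$ until $w$ next reaches $w_*$. If
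$t^\dagger=\infty$ this must happen, for otherwise $\limsup|u|\le\delta$, and then
$\limsup w\le\delta<w_*$. Taking $t'=0$ gives a first start.

Now measure time from a start. For $t\ge-\tau$, the earlier values of the $g_r$
contribute at most $\eta$ to $u(t)$. Since $g_r(t)\le|u(t-\tau_r)|+2$, Gronwall's
inequality gives $g_r\le G$ on $[0,t_2]$. For as long as $u(t-\tau)\ge\rho$ we have
$|w(t)-w_*e^{-t}|\le\delta$, and so $|c_r(t-\tau_r)-c_r^*(t)|\le\eta$. Then
(\ref{close}) holds, which in turn keeps $u$ above $\rho$ up to time $t_1-\tau$.
Proceeding in steps of length $\tau$, we obtain (\ref{close}) up to time $t_1$. It
follows that
\[
w(t)\ge\tfrac12w_0\,e^{-(t-t_1-\tau)}-\delta>w_*
\qquad(t_1+\tau\le t\le t_2+L).
\]
The previous paragraph now applies with $t'=t_2$, and gives another start.

Thus $g_r\le G$ throughout, and the bounds on $u$ and $w$ follow. At every start
$\min(u,c_r)>-1$, while between successive starts $u$ falls below $\rho$.
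\end{proof}

\subsection{An oscillating network}

It remains to build the timer and the functions $\phi_r$ out of safe links.

\begin{theorem}\label{th:converse}
Suppose a linear link is stable in isolation, is not safe, and has a flow with
positive round trip time. Then it can be placed in a network, with the same
kernels and flows, one class being divided between two routes, so that:
\begin{enumerate}
\item[(i)] all the other links are safe pure integrators;
\item[(ii)] every route has exactly one bottleneck, and all added routes have
positive round trip times;
\item[(iii)] there are constants $R_l^\circ$ and $\delta_0>0$ such that, whenever
$|R_l-R_l^\circ|\le\delta_0$ and $|e_{lr}|\le\delta_0$ for $t<0$, the flow rates
remain bounded and do not converge.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the data of Proposition \ref{pr:loop}. Fix $\rho<\rho'<\rho''<-1$, and reduce
$\delta$ so that $-1-\delta>\rho''$. By piecewise linear interpolation there are
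$0<\theta_1<\dots<\theta_p$ and real numbers $\gamma_{rj}$ such that
\[
\psi_r(w)=H+\sum_j\gamma_{rj}\min(w,\theta_j)
\]
is within $\delta/2$ of $\phi_r(w)$ for all $w$.

Let $\epsilon>0$ be small and let $M\ge\epsilon^{-3}$ be an integer. We add four
kinds of pure integrator. There are $M$ \emph{timers} of gain $1$, and $p$
\emph{thresholds} of gain $1/M$. For each class there is an \emph{inverter} of gain
$1/(\epsilon^2M)$ and a \emph{cap} of gain $1/(\epsilon^3M)$. From one class with
round trip time $\tau$ we divert a weight $\epsilon$ to a route called the
\emph{probe}, and we write $n_r'$ for the weights that remain. The routes are as
follows.
\begin{center}\small
\begin{tabular}{lccc}
links used & weight & round trip & fair rate\\ \hline
link $0$, cap $r$ & $n_r'$ & $\tau_r$ & $0$\\
link $0$, all timers (the probe) & $\epsilon$ & $\tau$ & $\rho$\\
timer $i$ & $1$ & $0$ & $\rho$\\
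timer $i$, threshold $j$, inverter $r$ & $\epsilon\gamma_{rj}^+$ & $0$ & $\rho$\\
timer $i$, threshold $j$, cap $r$ & $\epsilon\gamma_{rj}^-$ & $0$ & $\rho$\\
threshold $j$ & $M$ & $0$ & $\rho+\epsilon\theta_j$\\
inverter $r$, cap $r$ & $\epsilon M$ & $0$ & $\rho'$\\
cap $r$ & $\epsilon^2M$ & $0$ & $H$
\end{tabular}
\end{center}
Routes of weight zero are omitted. On each route, every forward and return delay is
half the round trip time. The target of each link is its load under the last column,
which for small $\epsilon$ is then the max-min fair allocation.

Write the rates of the timers, thresholds, inverters and caps as
$\rho+\epsilon w_i$, $\rho+\epsilon h_j$, $\rho'+\epsilon v_r$ and $c_r$. The
initial rates $R^\circ$ are given by
\[
u=0,\quad w_i=2w_*,\quad h_j=\theta_j,\quad
v_r=-\sum_j\gamma_{rj}^+\min(2w_*,\theta_j),\quad c_r=\psi_r(2w_*).
\]
Let $D'$ be a large constant, independent of $\epsilon$ and $M$. Let $t^\dagger$ be
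the first time at which one of these variables reaches $D'$ in modulus, or some
$c_r$ falls to $\rho''$. Before $t^\dagger$, if $\epsilon$ is small, the timers and
thresholds lie below the inverters, which lie below the caps. Put
$\chi_j=M^{-1}\sum_i\min(w_i,h_j)$. The equations of the added links are then
\begin{align*}
\dot w_i&=-w_i-\min(u-\rho,\epsilon w_1,\dots,\epsilon w_M)(t-\tau)
-\epsilon\sum_{r,j}|\gamma_{rj}|\min(w_i,h_j),\\
\dot h_j&=\theta_j-h_j-\epsilon\sum_r|\gamma_{rj}|\chi_j,\\
\epsilon\dot v_r&=-v_r-\sum_j\gamma_{rj}^+\chi_j,\\
\epsilon\dot c_r&=H-c_r-v_r-\sum_j\gamma_{rj}^-\chi_j
-\frac{n_r'}{\epsilon^2M}\min(u,c_r)(t-\tau_r).
\end{align*}
Below, $O(\epsilon)$ is uniform in $t<t^\dagger$ and in $M$, and $\delta_0$ is chosen
last. The first two equations give
\[
\dot w_i=-w_i+(\rho-u(t-\tau))^++O(\epsilon),\qquad h_j=\theta_j+O(\epsilon).
\]
So $w=w_1$ has a derivative bounded independently of $\epsilon$, every
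$w_i=w+O(\epsilon)$, and $\chi_j=\min(w,\theta_j)+O(\epsilon)$. The last two
equations are stable filters with time constant $\epsilon$. They give, in turn,
\[
v_r=-\sum_j\gamma_{rj}^+\min(w,\theta_j)+O(\epsilon),\qquad
c_r=\psi_r(w)+O(\epsilon).
\]
At link $0$, after averaging over the two routes of the divided class, we have
$e_r(t)=-u(t-\tau_r)+g_r(t)+O(\epsilon)$ for all $t<t^\dagger$. Solving (\ref{lin}),
and using $\sum_rn_r\int q_r=1$, gives $u=\sum_rn_rq_r*g_r+O(\epsilon)$.

Hence (\ref{loop}) holds for small $\epsilon$. Proposition \ref{pr:loop} and the
estimates above bound all the variables by constants that do not depend on $D'$, and
give $c_r\ge-1-\delta$. If $D'$ exceeds these constants then $t^\dagger=\infty$, and
(iii) follows.

For (i) we check that (\ref{int}) holds strictly. This is immediate for thresholds
and inverters, which have no delays. For a timer take $\lambda=2$ and $\epsilon$
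small. For a cap, the undelayed routes contribute to the left side of (\ref{int}) an
amount $\lambda_0$ that does not depend on $M$. The remaining term is at most
$Ne^{\lambda\tau}/(\epsilon^3M)$, where $N$ is the number of flows at link $0$. Take
$\lambda=\lambda_0+1$, and then $M$ large.

Finally, with $\epsilon$ and $M$ fixed, the estimates survive any sufficiently small
disturbance of the errors $e_{lr}$, since it adds only $O(\epsilon)$ to each
equation. The probe is the only route with several bottlenecks. Raising slightly the
targets of timers $2,\dots,M$ removes the tie, and is such a disturbance. So is
giving the added routes small positive round trip times, because the rates of the
added links are nearly constant for $t\le0$ and Lipschitz on $[0,t^\dagger)$. The
strict inequalities in (\ref{int}) persist. This proves (ii).
\end{proof}

Note that, by scaling and shifting, the whole oscillation can be placed in an
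arbitrarily small neighbourhood of a positive rate. It does not depend on the
negative rates that the linear model permits.

\section{Conclusion}

A link that remembers its own recent rates can remove the effect of delay on the
convergence of RCP. In the fluid model, the compensated protocol reaches the max-min
fair allocation on every network and at every gain. For linear links with integral
action, condition (\ref{safe}) guarantees the same. Among such links that are stable
in isolation and have some positive delay, no other can be added to the safe ones
without losing the guarantee. The safe gains are exactly those in (\ref{gain}).
Several questions remain.

\emph{Speed of convergence.} Our theorems give no bound on the time taken to settle.
The rate of a link that is below its target keeps growing, and it would be useful to
know how best to limit that growth.

\emph{Restricted networks.} The network of Theorem \ref{th:converse} has a long route,
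and links of very different sizes and gains. Short routes, or identical links, may
allow controllers that are not safe.

\emph{Non-linear limits.} We have proved the limit (\ref{gain}) only for linear
controllers, and with sources that adopt the advertised rate at once. We do not know
its counterpart for non-linear algorithms with memory, such as those that use a queue
which may empty.

\end{document}
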